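# Flat Jitter Reaches the Landau Rate: Geometric-Mean Stability for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random deviations from an equispaced grid suppress aliasing, but the available stability guarantees for an arbitrary set of $s$ frequencies ask for order $s\log s$ samples. This paper shows that any fixed rate above the Landau rate, i.e., above $s$ samples, suffices when stability is measured in geometric mean. The decoder knows the positions and the frequencies, but the positions are drawn without reference to the frequencies.

Call a jitter *flat* if the deviations are uniformly distributed modulo the grid. For $m\ge s$ flat jittered samples and any $s$ frequencies in $\mathbb Z^d$, we prove that the singular values of the normalized sampling matrix have geometric mean at least $(1-s/m)/\sqrt2$, where the mean includes the random draw. This is sharp up to an absolute constant when $m-s\ge\sqrt m$. Consequently, for $m>s$, least squares is near-optimal in measure, with constants that depend only on $s/m$. We do not bound the smallest singular value or the mean square error.

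For a general jitter distribution, we determine the critical value of $s/m$ below which the noise gain is bounded in measure, uniformly over large spectra. It is the essential infimum of the density of the deviations modulo the grid. Flat jitters are therefore exactly those that reach the Landau rate in this sense.

## 1 Introduction

A signal with $s$ active frequencies has $s$ degrees of freedom, so at least $s$ samples are needed to acquire it. Landau's density theorem [2] is the continuous form of this count. Equispaced samples meet the bound for a band of consecutive frequencies. For other spectra they can fail completely, since frequencies that agree modulo the sampling rate produce identical data.

Perturbing the grid at random is a classical remedy [3, 4]. López and Yılmaz [1] quantified its benefits. They recover sparse signals of bandwidth $N$ from $\mathcal O(s\operatorname{polylog}N)$ jittered samples, and they denoise a full band by least squares from $\mathcal O(N\log N)$ samples. They suggest that the distributions for which their deviation parameter $\theta$ vanishes are the optimal jitters. They also ask what off-the-grid samples achieve under smoothness assumptions alone.

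These results leave a basic question open. Can jitter undo aliasing at the rate that counting allows, with constants that do not depend on the spectrum? Matrix concentration cannot decide this, because it applies equally to random samples on a fine grid, and those do need order $s\log s$ points (Section 5.3).

We answer the question for stability in geometric mean. Let $S\subset\mathbb Z^d$ consist of $s$ frequencies, let $t_1,\dots,t_m$ be a jittered grid with $m\ge s$, and put $A_{k\omega}=\mathbf e(\omega\cdot t_k)$. For flat jitter, our main result is
$$
\exp\Big(\frac1s\,\mathbb E\log\det\frac{A^*A}{m}\Big)\ \ge\ \frac12\Big(1-\frac sm\Big)^2. \tag{1}
$$
No choice of points makes the left side exceed $1$. The right side involves neither the bandwidth, the dimension nor the geometry of $S$. When $m-s\ge\sqrt m$, an arithmetic progression attains it up to an absolute constant.

For $m>s$, we deduce that the least squares error at a typical point is comparable to the best $L^2$ approximation error from $S$ plus the noise level. The constant depends only on $s/m$. We also identify the critical sampling rate for every other jitter distribution.

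The proof of (1) uses that $\mathbb Z^d$ can be ordered, so that Jensen's formula applies to the leading frequency. This turns a determinant identity into a discrete Toda inequality, which we compare with an explicit subsolution.

Section 2 describes the models. Section 3 treats anti-aliasing and Section 4 treats denoising. Section 5 discusses earlier work and examples, and Section 6 concludes. All proofs are collected in Section 7.

### 1.1 Notation

Signals and kernels on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are written in bold, and $\mathbf e(x)=e^{2\pi ix}$. We put $[m]=\{1,\dots,m\}$. The symbol $|\cdot|$ denotes cardinality for finite sets and Lebesgue measure otherwise. Integrals with no domain are over the torus. For a bounded random variable $X\ge0$, the geometric mean is $\mathcal G(X)=\exp\mathbb E\log X$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

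## 2 Assumptions and Methodology

### 2.1 Signal Model

The signal is any continuous $\mathbf f:\mathbb T^d\to\mathbb C$, with Fourier coefficients $c_\omega$. We fix a set $S\subset\mathbb Z^d$ with $|S|=s\ge1$, chosen independently of the samples. Let $V_S$ be the span of the functions $\mathbf e(\omega\cdot x)$, $\omega\in S$. The error of the best $L^2$ approximation from $V_S$ is
$$
E_S(\mathbf f)=\Big(\sum_{\omega\notin S}|c_\omega|^2\Big)^{1/2}.
$$
We observe $b_k=\mathbf f(t_k)+\eta_k$ for $k\in[m]$. The noise $\eta\in\mathbb C^m$ is an arbitrary vector that does not depend on the positions.

### 2.2 Deviation Model

Let $m=n^d$ and let $x_1,\dots,x_m$ list the grid $n^{-1}\mathbb Z^d/\mathbb Z^d$. A *jittered grid* consists of the points $t_k=x_k+\Delta_k$, where the $\Delta_k$ are i.i.d.

The *folded law* $\nu$ is the distribution of $n\Delta_k$ modulo $\mathbb Z^d$. Our deviation parameter is
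$$
\kappa=\max\{c\ge0:\ \nu(B)\ge c|B|\text{ for all Borel }B\subset\mathbb T^d\}.
$$
This is the essential infimum of the density of the absolutely continuous part of $\nu$. The jitter is *flat* if $\kappa=1$. Equivalently,
$$
\mathbb E\,\mathbf e(nj\cdot\Delta_k)=0\quad\text{for all }j\in\mathbb Z^d\setminus\{0\}.
$$
For $d=1$, this is the condition $\theta=0$ of [1], imposed at every bandwidth.

More generally, we call independent points $t_1,\dots,t_m$ a *balanced design* if their laws $\mu_1,\dots,\mu_m$ average to Lebesgue measure. Comparing Fourier coefficients shows that a jittered grid is balanced exactly when it is flat. I.i.d. uniform points are balanced. So is the choice of one uniform point in each cell of any partition into $m$ cells of equal measure.

### 2.3 Volume and Noise Gain

Let $\mathbf v(x)=(\mathbf e(\omega\cdot x))_{\omega\in S}$ be a row vector. The sampling matrix $A\in\mathbb C^{m\times s}$ has rows $\mathbf v(t_k)$, and $G=A^*A$. The *normalized volume* is
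$$
\mathcal V_S=\mathcal G\big(\det(G/m)\big)^{1/s}.
$$
Hadamard's inequality gives $\mathcal V_S\le1$. The *noise gain* at $x$ is
$$
\mathbf K(x)=\sup\Big\{|\mathbf g(x)|^2:\ \mathbf g\in V_S,\ \sum_{k=1}^m|\mathbf g(t_k)|^2\le1\Big\}\in[0,\infty]. \tag{2}
$$
Adding samples can only decrease $\mathbf K$. If $G$ is invertible, then $\mathbf K(x)=\mathbf v(x)G^{-1}\mathbf v(x)^*$.

We reconstruct by ordinary least squares:
$$
\mathbf f^\sharp=\arg\min_{\mathbf g\in V_S}\sum_{k=1}^m|\mathbf g(t_k)-b_k|^2. \tag{3}
$$
For white noise of variance $\sigma^2$, the variance of $\mathbf f^\sharp(x)$ given the positions is $\sigma^2\mathbf K(x)$.

## 3 Anti-aliasing at the Landau Rate

Our main theorem determines the worst volume over all spectra, up to an absolute constant.

**Theorem 1.** *Let $1\le s\le m$ and $\varepsilon=1-s/m$.*

*(i) For every balanced design and every $S\subset\mathbb Z^d$ with $|S|=s$,*
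$$
\mathcal V_S\ \ge\ \max\Big\{\frac1m,\ \frac{\varepsilon^2}{2}\Big\}.
$$

*(ii) For every flat jittered grid, the progression $S_0=\{(jn,0,\dots,0):0\le j<s\}$ satisfies*
$$
\mathcal V_{S_0}\ \le\ C\max\Big\{\frac1m,\ \varepsilon^2\Big\}.
$$

On the unperturbed grid, all frequencies of $S_0$ alias to zero. With flat jitter, its sampling matrix is a Vandermonde matrix with i.i.d. uniform nodes. The theorem therefore also says that, for i.i.d. sampling on the circle, no spectrum has smaller volume than a low-pass band by more than a constant factor. The proof further shows that a balanced design always has at least the volume of i.i.d. sampling (Lemma 3).

**Corollary 1.** *Consider a balanced design with $m>s$, and let $\varepsilon=1-s/m$.*

*(i) For $0<\delta<1$, the expected fraction of eigenvalues of $G/m$ below $\delta$ is at most $\log(3/\varepsilon^2)/\log(1/\delta)$.*

*(ii) For $P=\operatorname{diag}(p_\omega)_{\omega\in S}$ with $p_\omega\ge0$,*
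$$
\mathbb E\log\det(I+APA^*)\ \ge\ \sum_{\omega\in S}\log\Big(1+\frac{\varepsilon^2}{2}\,mp_\omega\Big).
$$

The left side in (ii) is the mutual information between a Gaussian signal with power spectrum $p$ and its samples in unit white noise. For any choice of $m$ points, it is at most $\sum_\omega\log(1+mp_\omega)$ by Hadamard's inequality. Flat jitter thus loses at most a factor $2/\varepsilon^2$ in signal-to-noise ratio against the best points tailored to the spectrum.

## 4 Denoising without Logarithmic Oversampling

We now convert volume into pointwise accuracy. Define the increasing function
$$
\Gamma(u)=\frac{4u}{1-u}\log\frac{3}{1-u},\qquad 0\le u<1.
$$

**Theorem 2.** *Consider a balanced design and any $S\subset\mathbb Z^d$ with $|S|=s<m$. Then $G$ is almost surely invertible and*
$$
\mathbb E\int\log(1+\mathbf K(x))\,dx\ \le\ \Gamma(s/m). \tag{4}
$$
*Let $\mathbf f$ and $\eta$ be as in Section 2.1, and let $\mathcal E>0$ satisfy $\mathcal E\ge2E_S(\mathbf f)+3\|\eta\|_2/\sqrt m$. Then the estimate (3) satisfies*
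$$
\mathbb E\int\log\Big(1+\frac{|\mathbf f^\sharp(x)-\mathbf f(x)|}{\mathcal E}\Big)dx\ \le\ \frac32\Gamma(s/m)+\log2. \tag{5}
$$
*Conversely, for a flat jittered grid with $S=S_0$ and $m^{-1/2}\le1-s/m\le c$, the left side of (4) is at least $c/(1-s/m)$.*

The last claim shows that (4) is sharp up to the logarithm in $\Gamma$. By Markov's inequality, (5) gives, for every $T>0$,
$$
\mathbb E\,\big|\{x:|\mathbf f^\sharp(x)-\mathbf f(x)|>T\mathcal E\}\big|\ \le\ \frac{\frac32\Gamma(s/m)+\log2}{\log(1+T)}.
$$
This is what we mean by near-optimality in measure. When $m\ge2s$ we have $\Gamma(s/m)\le15s/m$, so the variance of white noise at a typical point is multiplied by $\mathcal O(s/m)$.

Since the constants do not depend on $S$, the bound passes to Landau's continuous setting.

**Corollary 2.** *Let $\Lambda=\{k+\xi_k\}_{k\in\mathbb Z^d}$, with $\xi_k$ i.i.d. uniform on $[0,1)^d$. Let $\Omega\subset\mathbb R^d$ be bounded and measurable with $|\Omega|<1$. Define $\mathbf K_\Omega$ as in (2), using the points of $\Lambda$ and the functions in $L^2(\mathbb R^d)$ with spectrum in $\Omega$. Then*
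$$
\mathbb E\int_{[0,1)^d}\log(1+\mathbf K_\Omega(x))\,dx\ \le\ \Gamma(|\Omega|).
$$

For deviations that are not flat, the critical number of samples is $s/\kappa$.

**Theorem 3.** *Consider a jittered grid with folded law $\nu$ and parameter $\kappa$.*

*(i) Let $0<\delta<1/2$ and $s\le(1-2\delta)\kappa m$. For every $S$ with $|S|=s$ and every $T>0$,*
$$
\mathbb E\,|\{x:\mathbf K(x)>T\}|\ \le\ \frac{\Gamma(1-\delta)}{\log(1+T)}+e^{-\delta^2s/2}.
$$

*(ii) Fix $d$ and $\nu$. Let $S=n\{0,\dots,N-1\}^d$, and let $n,N\to\infty$ with $s/m\to\alpha\in(\kappa,\infty)$. There is $c=c(d,\nu,\alpha)>0$ such that, with probability tending to one,*
$$
|\{x:\mathbf K(x)\ge e^{cN}\}|\ge c.
$$

Hence a jitter handles all spectra at every rate above Landau's if and only if it is flat. This gives a precise form to the notion of optimal jitter proposed in [1].

## 5 Discussion

### 5.1 Related Work

For an arbitrary spectrum, order $s\log s$ random samples give a well-conditioned matrix [5, 6]; see [7] for periodic patterns in $\mathbb R^d$. These results, like those of [1], control the full $L^2$ error. Our notion of stability is weaker, but it holds with $(1+\delta)s$ samples for any $\delta>0$. A linear sample bound was recently proved for basis pursuit with a uniformly random support and a fixed sampling fraction [8]. Here the support is arbitrary and the bandwidth is unrestricted.

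A linear number of samples suffices if the points are selected using $S$ [9, 10, 11]. There are also universal deterministic patterns at any rate above Landau's [12, 13], whose stability constants depend on the spectrum. Universal uniqueness for measurable spectra is proved in [14]. Bounds on capacity loss that are uniform over spectral supports were obtained in [15], for samplers that mix the signal before sampling. Corollary 1 uses point values alone.

Random Vandermonde matrices are studied in [16, 17]. Tucci and Whiting [16] compute the expected log-determinant for consecutive frequencies and $m=s$, which in our notation gives $\mathcal V_{S_0}=1/m$. They also report numerical evidence that the limiting eigenvalue distribution has no atom at zero in the square case. For i.i.d. uniform nodes and any distinct exponents, this follows from Corollary 1(i): delete $\lceil\varepsilon m\rceil$ columns, use interlacing, and let $\delta\to0$ and then $\varepsilon\to0$.

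Several ingredients of our proofs are classical. Inequality (7) is the Jensen–Mahler bound [18]. Identity (9) is of Desnanot–Jacobi type, and equality in (8) is a form of Hirota's discrete Toda equation [19]. The interpolation in Lemma 3 is in the spirit of Hoeffding [20]. Leave-one-out error bounds for regression appear in [21], and Theorem 1(ii) starts from the usual smoothing of logarithmic energy. To our knowledge, the Toda inequality for geometric means and its use in sampling are new.

### 5.2 Deviation Model

For $d=1$, the parameter $\kappa$ is explicit for each family considered in [1].

1. *Uniform on $[-\rho/m,\rho/m]$:* $\kappa=\lfloor2\rho\rfloor/(2\rho)$. The jitter is flat exactly when $2\rho$ is a positive integer.
2. *Discrete:* $\kappa=0$.
3. *Normal with standard deviation $\sigma/m$:* $\kappa=\sum_{j\in\mathbb Z}(-1)^je^{-2\pi^2\sigma^2j^2}$. This is about $0.43$ for $\sigma=1/4$ and $0.986$ for $\sigma=1/2$.
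4. *Laplace with scale $b/m$:* $\kappa=\big(2b\sinh\frac1{2b}\big)^{-1}$.
5. *Exponential with rate $\lambda m$:* $\kappa=\lambda/(e^\lambda-1)$.

The second example does not conflict with [1], where the discrete law is refined as the bandwidth grows. In Theorem 3(ii), the folded law is fixed and the bandwidth grows much faster than the sampling rate.

### 5.3 Signal Model

Theorem 2 applies under smoothness alone. Suppose $\sum_\omega w_\omega^2|c_\omega|^2\le1$ for positive weights $w_\omega\to\infty$, and let $S$ index the $s$ smallest weights. Then $E_S(\mathbf f)$ is at most the reciprocal of the next weight, which is the Kolmogorov $s$-width of this class in $L^2$.

For example, take mixed smoothness $w_\omega=\prod_i(1+|\omega_i|)^r$ with $r>1/2$, and $s=\lfloor m/2\rfloor$. Without noise, flat jitter gives error of order $m^{-r}(\log m)^{r(d-1)}$ in measure. The unperturbed grid cannot see $n^{-r}(1-\mathbf e(nx_1))$, so its worst-case error is at least of order $m^{-r/d}$.

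Leaving the grid is essential. Draw i.i.d. points from $N^{-1}\mathbb Z/\mathbb Z$, where $s$ divides $N$, and let $S=\frac Ns\{0,\dots,s-1\}$. The rows of $A$ take only $s$ values, each with probability $1/s$. Invertibility of $G$ is then the coupon collector's problem, which needs order $s\log s$ samples. The exponentials are still bounded and orthonormal in this example, so those two properties alone cannot give our theorems.

## 6 Conclusions

Flat jitter handles every given spectrum at any rate above Landau's, in geometric mean and with constants that depend only on the rate. For other jitters, the required rate is larger by exactly the factor $1/\kappa$.

Two limitations remain. The decoder must know $S$, and our tail bounds decay only like $1/\log T$. We have not proved a power-law tail that is uniform in $S$, which would be the natural route to mean square bounds at linear oversampling.

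## 7 Proofs

### 7.1 Proof of Theorem 1(i) and Corollary 1

The geometric mean is multiplicative. It is also superadditive:
$$
\mathcal G(X+Y)\ge\mathcal G(X)+\mathcal G(Y). \tag{6}
$$
This is trivial if $\mathcal G(X+Y)=0$. Otherwise, Jensen's inequality gives $\mathcal G(X)/\mathcal G(X+Y)\le\mathbb E[X/(X+Y)]$, and we add the same bound for $Y$.

List $S$ in lexicographic order as $\omega_1<\dots<\omega_s$. Every $\mathbf p(x)=\mathbf e(\omega_j\cdot x)+\sum_{i<j}c_i\mathbf e(\omega_i\cdot x)$ satisfies
$$
\int\log|\mathbf p(x)|\,dx\ge0. \tag{7}
$$
Indeed, by Jensen's formula, the integral over $x_1$ is at least the log-modulus of the coefficient of the highest power of $\mathbf e(x_1)$. That coefficient has the same form in the remaining variables, so induction on $d$ applies.

We first take $t_1,t_2,\dots$ i.i.d. uniform. Let $G_{j,k}$ be the Gram matrix formed from the first $j$ frequencies and the first $k$ points. Put $\tau(j,k)=\mathcal G(\det G_{j,k})$, so that $\tau(0,k)=1$ and $\tau(j,j-1)=0$.

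**Lemma 1.** *For $1\le j\le s$ and $k\ge j$, we have $\tau(j,k)\ge1$ and*
$$
\tau(j,k)\,\tau(j-1,k-1)\ \ge\ \tau(j,k-1)\,\tau(j-1,k)+\tau(j-1,k-1)^2. \tag{8}
$$

*Proof.* By induction on $j$, we may assume $\tau(j-1,k-1)\ge1$. Hence $B=G_{j-1,k-1}$ is almost surely invertible.

Choose $\mathbf p$ as in (7) so that its values at $t_1,\dots,t_{k-1}$ are orthogonal to those of the first $j-1$ exponentials. It depends only on these $k-1$ points. Put
$$
h=\sum_{l<k}|\mathbf p(t_l)|^2,\qquad u=(\mathbf e(\omega_i\cdot t_k))_{i<j}.
$$
Replacing the $j$-th exponential by $\mathbf p$ preserves the Gram determinants and turns $G_{j,k-1}$ into $\operatorname{diag}(B,h)$. The formula for a rank-one update gives
$$
\begin{aligned}
\det G_{j,k-1}&=h\det B,\\
\det G_{j-1,k}&=(1+uB^{-1}u^*)\det B,\\
\det G_{j,k}&=\big(h(1+uB^{-1}u^*)+|\mathbf p(t_k)|^2\big)\det B.
\end{aligned}
$$
The last formula extends to $h=0$ by continuity. Therefore
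$$
\det G_{j,k}\,\det B=\det G_{j,k-1}\,\det G_{j-1,k}+(\det B)^2|\mathbf p(t_k)|^2. \tag{9}
$$
All three terms are bounded and nonnegative. Integrating first in $t_k$ and using (7), we see that the last term has geometric mean at least $\tau(j-1,k-1)^2$. Now (6) yields (8), and (8) implies $\tau(j,k)\ge\tau(j-1,k-1)\ge1$. ∎

**Lemma 2.** *For $0\le j\le s$ and $a\ge0$,*
$$
\tau(j,j+a)\ \ge\ L(j,a):=\beta_a^{\,j}\,\frac{a!}{(a+j)!},\qquad\text{where }\beta_a=\binom{a+2}{2}.
$$

*Proof.* For $j,a\ge1$, direct cancellation gives
$$
\frac{L(j,a-1)}{L(j,a)}=\Big(\frac a{a+2}\Big)^j\frac{a+j}{a},\qquad
\frac{L(j-1,a+1)}{L(j-1,a)}=\Big(\frac{a+3}{a+1}\Big)^{j-1}\frac{a+1}{a+j}.
$$
The product of these two ratios is
$$
R(j,a)=\Big(1-\frac1{\beta_a}\Big)^{j-1}\Big(1-\frac1{a+2}\Big)\in(0,1).
$$
It increases with $a$ and decreases with $j$. Moreover,
$$
1-R(j,a)\le\frac{j-1}{\beta_a}+\frac1{a+2}\le\frac{a+j}{\beta_a}=\frac{L(j-1,a)}{L(j,a)}. \tag{10}
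$$

Put $U(j,a)=\tau(j,j+a)/L(j,a)$ and $R=R(j,a)$. Divide (8), with $k=j+a$, by $L(j,a)L(j-1,a)$. By (10),
$$
U(j,a)\,U(j-1,a)\ge R\,U(j,a-1)\,U(j-1,a+1)+(1-R)\,U(j-1,a)^2.
$$
Let $Z=\log U$, which is finite by Lemma 1. Concavity of the logarithm gives
$$
Z(j,a)-R\,Z(j,a-1)\ \ge\ R\,Z(j-1,a+1)+(1-2R)\,Z(j-1,a). \tag{11}
$$

We prove by induction on $j\ge1$ that
$$
Z(j,a)\ge R(j,a)\,Z(j,a-1)\ \ (a\ge1),\qquad Z(j,a)\ge0\ \ (a\ge0). \tag{12}
$$
We have $Z(j,0)\ge0$, because $\tau(j,j)\ge1\ge1/j!$. So the first assertion in (12) implies the second, and it suffices to show that the right side of (11) is nonnegative.

For $j=1$ it vanishes, since $Z(0,\cdot)=0$. For $j\ge2$, the induction hypothesis and $R(j-1,a+1)\ge R$ give $Z(j-1,a+1)\ge R\,Z(j-1,a)$. The right side of (11) is then at least $(1-R)^2Z(j-1,a)\ge0$. ∎

Since $k!/(k-s)!\le k^s$, the two lemmas show that
$$
\tau(s,k)^{1/s}\ \ge\ \max\Big\{1,\ \frac{(k-s+1)^2}{2k}\Big\}\qquad(k\ge s). \tag{13}
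$$

We now return to a balanced design. For $J\subset[m]$, put $G_J=\sum_{k\in J}\mathbf v(t_k)^*\mathbf v(t_k)$, and define
$$
\phi(j)=\binom mj^{-1}\sum_{|J|=j}\mathbb E\log\det G_J .
$$

**Lemma 3.** *For a balanced design and $s\le j\le m$, we have $\phi(j)\ge\log\tau(s,j)$.*

*Proof.* Fix $\delta>0$ and consider the continuous symmetric function
$$
F(y_1,\dots,y_j)=\log\det\Big(\delta I+\sum_{i=1}^j\mathbf v(y_i)^*\mathbf v(y_i)\Big).
$$
By integration, regard $F$ as a multilinear form on finite real measures. We claim that, for $j\ge2$,
$$
F(\sigma,\sigma,y_3,\dots,y_j)\le0\quad\text{whenever }\sigma\text{ has total mass zero}. \tag{14}
$$
To see this, let $B=\delta I+\sum_{i\ge3}\mathbf v(y_i)^*\mathbf v(y_i)$. Put $\mathbf w=\mathbf vB^{-1/2}$ and $\mathbf u=\mathbf w/\sqrt{1+\|\mathbf w\|_2^2}$. The formula for a rank-two update gives
$$
F=\log\det B+\sum_{i=1}^2\log(1+\|\mathbf w(y_i)\|_2^2)-\sum_{\ell\ge1}\frac{|\langle\mathbf u(y_1),\mathbf u(y_2)\rangle|^{2\ell}}{\ell},
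$$
and the series converges uniformly. The terms before the series integrate to zero against $\sigma\otimes\sigma$. Each term of the series is a positive semidefinite kernel, by the Schur product theorem. This proves (14).

Let $\mu$ be Lebesgue measure. For $0\le\lambda\le1$, put
$$
\mu_k^\lambda=(1-\lambda)\mu+\lambda\mu_k,\qquad \Psi(\lambda)=\sum_{|J|=j}F(\mu^\lambda_J),
$$
where $\mu_J^\lambda=(\mu_k^\lambda)_{k\in J}$. The design is balanced, so $\mu_k-\mu=\frac1m\sum_l(\mu_k-\mu_l)$. Hence
$$
\Psi'(\lambda)=\frac1m\sum_{k\ne l}\ \sum_{|J|=j-1,\ k\notin J}F(\mu_k-\mu_l,\mu_J^\lambda).
$$
Terms with $l\notin J$ cancel when $k$ and $l$ are exchanged. Pairing the others in the same way gives
$$
\Psi'(\lambda)=-\frac\lambda m\sum_{k<l}\ \sum_{|J|=j-2,\ k,l\notin J}F(\mu_k-\mu_l,\mu_k-\mu_l,\mu_J^\lambda).
$$
This is nonnegative by (14); for $j=1$ the sum is empty. Thus $\Psi(1)\ge\Psi(0)$. Letting $\delta\downarrow0$ and using monotone convergence proves the lemma. ∎

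In particular, $G_J$ is almost surely invertible whenever $|J|\ge s$. Theorem 1(i) follows from Lemma 3 with $j=m$ and from (13). ∎

*Proof of Corollary 1.* Let $\lambda$ be a uniformly chosen eigenvalue of $G/m$. Then $\mathbb E\lambda=1$, so $\mathbb E\log^+\lambda\le1/e$. Theorem 1 gives
$$
\mathbb E\log^+(1/\lambda)\le\log(2/\varepsilon^2)+1/e\le\log(3/\varepsilon^2),
$$
and Markov's inequality proves (i).

For (ii), expand in principal minors:
$$
\det(I+APA^*)=\sum_{S'\subset S}\det G[S']\prod_{\omega\in S'}p_\omega .
$$
Theorem 1, applied to $S'$, gives $\mathcal G(\det G[S'])\ge(\varepsilon^2m/2)^{|S'|}$. Now apply (6) and sum over $S'$. ∎

### 7.2 Proof of Theorem 1(ii)

If $m\ge2s$, the bound $\mathcal V_{S_0}\le1$ suffices. Assume $m<2s$. Let $u_k$ be the first coordinate of $n\Delta_k$ modulo $1$, and put $z_k=\mathbf e(u_k)$. The $u_k$ are i.i.d. uniform. By the Cauchy–Binet and Vandermonde formulas,
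$$
\det G=\sum_{|J|=s}\ \prod_{k,l\in J,\ k\ne l}|z_k-z_l|.
$$
Let $\rho=e^{-1/m}$. We have $|z_k-\rho z_l|^2\ge\rho|z_k-z_l|^2$, and
$$
\sum_{k,l\in J}\log|z_k-\rho z_l|=-W(J),\qquad\text{where }W(J)=\sum_{\ell\ge1}\frac{\rho^\ell}{\ell}\Big|\sum_{k\in J}z_k^\ell\Big|^2.
$$
Each diagonal term equals $\log(1-\rho)\ge-\log(2m)$, and there are at most $2^m$ sets $J$. Consequently,
$$
\log\det G\le s\log m+Cm-\min_{|J|=s}W(J). \tag{15}
$$

Let $Q_y(x)=\sum_{\ell\ne0}e^{-|\ell|y/2}\mathbf e(\ell x)$, which is a Poisson kernel minus $1$. It is real, has mean zero, and satisfies
$$
\|Q_y\|_1\le2,\qquad \frac2y-1\le\|Q_y\|_2^2\le\frac2y,\qquad\|Q_y\|_\infty\le\frac4y .
$$
Put $X_y=\sum_{k\in[m]}Q_y(\cdot-u_k)$ and $Y_{y,J}=\sum_{k\notin J}Q_y(\cdot-u_k)$. Parseval's identity gives
$$
W(J)=\frac12\int_{1/m}^\infty\|X_y-Y_{y,J}\|_2^2\,dy .
$$
Set $a=\max\{m-s,\sqrt m\}$, so that $\|Y_{y,J}\|_1\le2a$. For real $X,Y$ and $\lambda>0$,
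$$
2XY-Y^2-2\lambda|Y|\le(|X|-\lambda)_+^2\le X^4/\lambda^2 .
$$
Hence, simultaneously for all $J$,
$$
\|X_y-Y_{y,J}\|_2^2\ge\|X_y\|_2^2-4\lambda a-\lambda^{-2}\|X_y\|_4^4 .
$$
For $y\ge1/m$, independence yields $\mathbb E\|X_y\|_2^2\ge2m/y-m$ and
$$
\mathbb E\|X_y\|_4^4\le3m^2\|Q_y\|_2^4+m\|Q_y\|_4^4\le44(m/y)^2 .
$$
Choose $\lambda^3=(m/y)^2/a$, and integrate up to $y_1=m/a^2\in[1/m,1]$. This gives
$$
\mathbb E\min_JW(J)\ge\int_{1/m}^{y_1}\Big(\frac my-\frac m2-C\Big(\frac{am}{y}\Big)^{2/3}\Big)dy\ge m\log\frac{m^2}{a^2}-Cm .
$$
Insert this in (15) and use $a\le m$ and $s\le m<2s$. We obtain $\mathbb E\log\det G\le s\log(a^2/m)+Cs$, which is the claim. ∎

### 7.3 Proof of Theorem 2 and Corollary 2

Write $\mathbf K_J$ for the noise gain of the points indexed by $J$. For $s<j\le m$, put $\gamma(j)=\phi(j)-\phi(j-1)$.

**Lemma 4.** *For a balanced design, $\gamma$ is nonincreasing. If $s<j\le m$ and $J$ is a uniformly random $j$-element subset of $[m]$, independent of the design, then*
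$$
\mathbb E\int\log(1+\mathbf K_J(x))\,dx\le\gamma(j)\le\Gamma(s/j).
$$

*Proof.* Let $k_1,\dots,k_m$ be a uniformly random ordering of $[m]$. The rank-one update formula gives
$$
\gamma(j)=\mathbb E\log\big(1+\mathbf K_{\{k_1,\dots,k_{j-1}\}}(t_{k_j})\big). \tag{16}
$$
Removing $k_1$ can only increase the noise gain, so $\gamma(j+1)\le\gamma(j)$.

Put $a=j-s$ and $j'=s+\lfloor a/2\rfloor$. Hadamard's inequality gives $\phi(j)\le s\log j$. Lemma 3 and (13) give $\phi(j')\ge s\log(a^2/(8j))$. Therefore
$$
\gamma(j)\le\frac{\phi(j)-\phi(j')}{j-j'}\le\frac{2s}{a}\log\frac{8j^2}{a^2}\le\Gamma(s/j).
$$

Finally, let $k$ be uniform on $[m]$ and independent of everything else. We use that $dx=\frac1m\sum_k\mu_k$, that $\mathbf K_J\le\mathbf K_{J\setminus\{k\}}$, and that the points are independent. These facts give
$$
\mathbb E\int\log(1+\mathbf K_J)\,dx\le\mathbb E\log\big(1+\mathbf K_{J\setminus\{k\}}(t_k)\big).
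$$
By (16), the last expectation equals $\gamma(j)$ conditionally on $k\in J$. If $j<m$, it equals $\gamma(j+1)\le\gamma(j)$ conditionally on $k\notin J$. ∎

*Proof of Theorem 2.* Taking $j=m$ in Lemma 4 proves (4).

For (5), let $r_k=b_k-\mathbf f^\sharp(t_k)$. A superscript $(k)$ will indicate that the $k$-th sample is omitted. Subtracting the normal equations of the two least squares problems gives
$$
\mathbf f^\sharp(x)-\mathbf f^{(k)}(x)=\mathbf v(x)\,(G^{(k)})^{-1}\,\mathbf v(t_k)^*\,r_k. \tag{17}
$$
At $x=t_k$ this becomes
$$
b_k-\mathbf f^{(k)}(t_k)=(1+\mathbf K^{(k)}(t_k))\,r_k. \tag{18}
$$

Independently of the design, choose $k$ uniformly and then draw $x$ from $\mu_k$. Thus $x$ is uniform on $\mathbb T^d$ and independent of the design. Let $r_k'$ be the $k$-th residual after $(t_k,b_k)$ is replaced by $(x,\mathbf f(x)+\eta_k)$. This replacement changes neither the law of the data nor $\mathbf f^{(k)}$.

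Put $Y=\mathbf K^{(k)}(t_k)$ and $Y'=\mathbf K^{(k)}(x)$. Apply Cauchy–Schwarz to (17), and apply (18) to the modified data. We get
$$
|\mathbf f^\sharp(x)-\mathbf f(x)|\le\sqrt{YY'}\,|r_k|+(1+Y')|r_k'|+|\eta_k|\le(1+Y)^{1/2}(1+Y')\,D,
$$
where $D=|r_k|+|r_k'|+|\eta_k|$.

Compare $\mathbf f^\sharp$ in (3) with the orthogonal projection of $\mathbf f$ onto $V_S$. Since the design is balanced,
$$
\mathbb E|r_k'|=\mathbb E|r_k|\le\Big(\frac1m\mathbb E\|r\|_2^2\Big)^{1/2}\le E_S(\mathbf f)+\frac{\|\eta\|_2}{\sqrt m}.
$$
Hence $\mathbb ED\le\mathcal E$. By (16), both $\log(1+Y)$ and $\log(1+Y')$ have mean $\gamma(m)$. The left side of (5) is therefore at most
$$
\tfrac32\gamma(m)+\mathbb E\log(1+D/\mathcal E)\le\tfrac32\Gamma(s/m)+\log2 .
$$

For the converse, the nodes $z_k$ of Section 7.2 are i.i.d. uniform. Thus the left side of (4) equals $\log\tau(s,m+1)-\log\tau(s,m)$, with $\tau$ formed from consecutive frequencies. These increments are nonincreasing in $m$ by Lemma 4.

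Let $a=m-s\ge\sqrt m$, let $M$ be a large absolute integer, and assume $Ma\le s$. Then (13) and Theorem 1(ii) give
$$
\tau(s,s+Ma)^{1/s}\ge\frac{M^2a^2}{4s},\qquad\tau(s,m)^{1/s}\le\frac{Ca^2}{s}.
$$
If $M^2\ge4eC$, the increments between $m$ and $s+Ma$ sum to at least $s$. The first of them is then at least $s/(Ma)\ge m/(2Ma)$. ∎

*Proof of Corollary 2.* By outer regularity and the continuity of $\Gamma$, we may assume that $\Omega$ is open. Let $\Omega_i$ be the union of the closed dyadic cubes of side $2^{-i}$ contained in $\Omega$. Define $\mathbf K_i$ using only Schwartz functions with spectrum in $\Omega_i$.

These functions, over all $i$, are dense among the $L^2$ functions with spectrum in $\Omega$. Point evaluation and sampling on $\Lambda$ are bounded on that space, the latter by the Plancherel–Pólya inequality. Hence $\mathbf K_i\uparrow\mathbf K_\Omega$.

Fix $i$. For even $n$, the points of $\Lambda$ in $[-n/2,n/2)^d$ form a flat jittered grid on $\mathbb R^d/n\mathbb Z^d$. Let $\mathbf K_{i,n}$ be its noise gain for the spectrum $\Omega_i\cap n^{-1}\mathbb Z^d$, which has $(|\Omega_i|+o(1))n^d$ elements.

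The $n$-periodization of a Schwartz function with spectrum in $\Omega_i$ has its frequencies in this set. On $[-n/2,n/2)^d$, it converges uniformly to that function faster than any power of $n$. It follows that $\mathbf K_i\le\liminf_n\mathbf K_{i,n}$ pointwise.

The law of $\mathbf K_{i,n}$ is invariant under integer shifts, so (4) gives
$$
\mathbb E\int_{[0,1)^d}\log(1+\mathbf K_{i,n})\,dx\le\Gamma(|\Omega_i|+o(1)).
$$
Fatou's lemma in $n$ and monotone convergence in $i$ finish the proof. ∎

### 7.4 Proof of Theorem 3

*(i)* Write $\kappa\,dx=h\,d\nu$ with $0\le h\le1$. Retain the $k$-th sample with probability $h(n\Delta_k)$, independently for each $k$. Each sample is retained with overall probability $\kappa$, and its deviation is flat conditionally on being retained.

Given that $j$ samples are retained, they are therefore distributed as a uniformly random $j$-element subset of a flat jittered grid. By Chernoff's bound, $j\ge(1-\delta)\kappa m$ except with probability $e^{-\delta^2\kappa m/2}\le e^{-\delta^2s/2}$. For such $j$ we have $s/j\le1-\delta$. Since $\mathbf K$ is at most the noise gain of the retained points, Lemma 4 and Markov's inequality give the claim.

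*(ii)* Substitute $u=nx$, which preserves Lebesgue measure on the torus. The space $V_S$ becomes the space with spectrum $\{0,\dots,N-1\}^d$, and the nodes $u_k$ become i.i.d. with law $\nu$. Constants below may depend on $d,\nu,\alpha$.

Choose $\delta>0$ with $\alpha'=(1-\delta)^d\alpha>\kappa$. There is an open cube $Q$ with $\nu(Q)<\alpha'|Q|$, since otherwise $\nu\ge\alpha'\,dx$. Choose a closed cube $Q'\subset Q$ with $\nu(Q)<\alpha'|Q'|$. Put $q=\lfloor(1-\delta)N\rfloor$ and
$$
\mathbf h(u)=\prod_{i=1}^d\Big(\frac1q\sum_{\ell=0}^{q-1}\mathbf e(\ell u_i)\Big)\Big(\frac{1+\mathbf e(u_i)}2\Big)^{N-q}.
$$
This polynomial has the required spectrum. It equals $1$ at the origin and vanishes at the other points of $q^{-1}\mathbb Z^d/\mathbb Z^d$. Also, $|\mathbf h(u-v)|\le e^{-c_1N}$ whenever $v\in Q'$ and $u\notin Q$.

The translates $\mathbf h(\cdot-v)$ with $v\in Q'\cap q^{-1}\mathbb Z^d$ span a space of dimension $(\alpha'|Q'|+o(1))m$. With probability tending to one, $Q$ contains only $(\nu(Q)+o(1))m$ nodes. On that event, the subspace $H$ of functions vanishing at those nodes has dimension at least $c_2s$.

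Let $\mathbf g\in H$ have $\|\mathbf g\|_{L^2}=1$. Then $\mathbf g=\sum_v\mathbf g(v)\mathbf h(\cdot-v)$ and $\|\mathbf g\|_\infty\le\sqrt s$. Therefore
$$
\sum_{k=1}^m|\mathbf g(u_k)|^2\le ms^3e^{-2c_1N}.
$$
The function $u\mapsto\max\{|\mathbf g(u)|^2:\mathbf g\in H,\ \|\mathbf g\|_{L^2}=1\}$ is at most $s$ and has integral $\dim H$. It is thus at least $c_2s/2$ on a set of measure at least $c_2/2$. On that set, (2) gives $\mathbf K\ge e^{c_1N}$ for large $N$. ∎

## References

[1] O. López, Ö. Yılmaz, Embracing off-the-grid samples, arXiv:2211.02719.

[2] H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, *Acta Math.* 117 (1967).

[3] H. S. Shapiro, R. A. Silverman, Alias-free sampling of random noise, *J. SIAM* 8 (1960).

[4] R. L. Cook, Stochastic sampling in computer graphics, *ACM Trans. Graph.* 5 (1986).

[5] K. Gröchenig, B. M. Pötscher, H. Rauhut, Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices, preprint (2007).

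[6] A. Cohen, M. A. Davenport, D. Leviatan, On the stability and accuracy of least squares approximations, *Found. Comput. Math.* 13 (2013).

[7] J. Antezana, D. Carbajal, J. L. Romero, Random periodic sampling patterns for shift-invariant spaces, arXiv:2305.15261.

[8] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.

[9] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012).

[10] S. Nitzan, A. Olevskii, A. Ulanovskii, Exponential frames for unbounded sets, arXiv:1410.5693.

[11] F. Bartel, M. Schäfer, T. Ullrich, Constructive subsampling of finite frames with applications in optimal function recovery, *Appl. Comput. Harmon. Anal.* 65 (2023).

[12] A. Olevskii, A. Ulanovskii, Universal sampling and interpolation of band-limited signals, *Geom. Funct. Anal.* 18 (2008).

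[13] B. Matei, Y. Meyer, Simple quasicrystals are sets of stable sampling, *Complex Var. Elliptic Equ.* 55 (2010).

[14] S. Bertolini, E. Florit-Simon, L. Liehr, M. A. Taylor, Universal completeness of exponentials, arXiv:2609.20805.

[15] Y. Chen, A. Goldsmith, Y. C. Eldar, On the minimax capacity loss under sub-Nyquist universal sampling, arXiv:1304.7751.

[16] G. H. Tucci, P. A. Whiting, Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices, arXiv:1202.3184.

[17] H. Xu, Y. Shen, Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models, arXiv:2609.29286.

[18] K. Mahler, On some inequalities for polynomials in several variables, *J. London Math. Soc.* 37 (1962).

[19] R. Hirota, Nonlinear partial difference equations II: Discrete-time Toda equation, *J. Phys. Soc. Japan* 43 (1977).

[20] W. Hoeffding, On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* 27 (1956).

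[21] J. Forster, M. K. Warmuth, Relative expected instantaneous loss bounds, *J. Comput. System Sci.* 64 (2002).
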